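\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gb}{\overline{\mathfrak{g}}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\jj}{\mathfrak{j}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\SO}{\operatorname{SO}}

\begin{document}

\title{A Derived Rank Condition for Controllability and Observability of Nonresonant Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
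\maketitle

\begin{abstract}
We study continuum ensembles of control-affine systems whose analytic control vector fields are multiplied by functions of the parameter. These functions separate points, and one of them has no zero. X.~Chen proved that such an ensemble is approximately path-controllable if the vector fields form a \emph{distinguished} set, which forces their Lie algebra to be finite dimensional. We replace this hypothesis by a rank condition on a single system: the Lie brackets of length at least two span every tangent space.

The rank condition is necessary and sufficient for approximate path-controllability with arbitrary drift in three cases, which we call \emph{nonresonant}: (a) no two values of the parametrization vector are proportional, and the state space is compact or the Lie algebra is finite dimensional; (b) the state space is compact and has no nontrivial invariant foliation, or the Lie algebra is finite dimensional and simple; (c) each control vector field recurs periodically among the brackets, as in a distinguished set. Sufficiency can fail outside these cases.

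For a nonresonant ensemble on a compact manifold that satisfies the rank condition, we also show that the integrated output of any nonconstant continuous observation determines the population measure and the output of every individual system. It follows that every compact connected analytic manifold carries a controllable and observable ensemble with two control vector fields and one scalar output.
\end{abstract}

\section{Introduction}

An ensemble is a family of control systems that all receive the same input and are measured only through an average. One would like to decide its controllability and observability by examining a single member. Chen~\cite{chen} did so for ensembles with a rigid algebraic structure, in which the control vector fields and the observation functions are reproduced, up to scaling, by Lie brackets and Lie derivatives. His conditions are sufficient, and a compact manifold can support them only if it is a homogeneous space.

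In this paper we give a necessary and sufficient condition for path-controllability in a much larger class of ensembles, together with a matching observability theorem on compact manifolds. The class has members on every compact connected analytic manifold, and their Lie algebras may be infinite dimensional.

\subsection{Mathematical model}\label{ssec:model}

We use the model of~\cite{chen}:
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\dot x_\sigma(t)&=f_0(x_\sigma(t),\sigma)+\sum_{i=1}^m\sum_{s=1}^r u_{i,s}(t)\rho_s(\sigma)f_i(x_\sigma(t)),\qquad \sigma\in\Sigma,\\
y(t)&=\int_\Sigma \phi(x_\sigma(t))\,d\mu(\sigma).
\end{aligned}
\right.
\end{equation}
The following assumptions hold throughout.

The state space $M$ is a connected real analytic manifold of dimension $n\ge1$, without boundary, with a Riemannian distance $\mathrm d_M$. The control vector fields $F=\{f_1,\dots,f_m\}$ are analytic. The drift $f_0(\cdot,\sigma)$ is smooth, and it and its derivatives depend continuously on $\sigma$. The controls are integrable.

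The parametrization space $\Sigma$ is a compact connected metric space with more than one point. The map $\rho=(\rho_1,\dots,\rho_r)$ is continuous. As in~\cite[Theorem~3.1]{chen}, we assume that
\begin{equation}\label{eq:sep}
\rho \text{ is injective and } \rho_1 \text{ has no zero.}
\end{equation}
The observation $\phi=(\phi^1,\dots,\phi^l):M\to\R^l$ is continuous, and $\mu$ is a finite positive Borel measure with support $\Sigma$. A \textbf{profile} $x_\Sigma$ is a continuous map $\sigma\mapsto x_\sigma$ from $\Sigma$ to $M$.

\subsection{The derived rank condition and examples}

A single analytic system without drift is controllable exactly when the $f_i$ and their iterated brackets span every tangent space. The \emph{derived rank condition} asks that the brackets span without the help of the $f_i$ themselves. Here are three instances of our main result, Theorem~\ref{thm:main}.

\emph{1)} Let $M$ be compact, $\Sigma$ an interval, and $\rho(\sigma)=(1,\sigma)$. For arbitrary analytic $f_i$, the ensemble is approximately path-controllable for every drift if and only if the derived rank condition holds.

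\emph{2)} Let $M$ be an even-dimensional sphere or a closed surface of nonzero Euler characteristic, and let $\rho$ be any map satisfying~\eqref{eq:sep}, for instance a positive scalar gain. The ensemble is approximately path-controllable for every drift if and only if the single system $\dot x=\sum u_if_i(x)$ is controllable.

\emph{3)} In either case, suppose that the derived rank condition holds and that $\phi$ is a scalar function with a unique maximum point. Then the outputs determine both $\mu$ and the initial profile.

\subsection{Literature review}

Li and Khaneja~\cite{lk} used Lie brackets to produce powers of the parameter, and then polynomial approximation, to control ensembles of Bloch equations. They observed that nilpotent systems are not ensemble controllable, and they posed the problem of deciding when controllability of the members passes to the ensemble. The heading of a unicycle~\cite{bb} is another known obstruction. Zhang and Li~\cite{zl} proved an equivalence between classical and ensemble controllability for a class of bilinear systems on semisimple Lie groups. These works also allow parameter dependences that differ from~\eqref{eq:sys}--\eqref{eq:sep}.

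The closest work is~\cite{chen}. A set $F$ is \emph{distinguished} if it spans every tangent space, every $[f_i,f_j]$ is a multiple of some $f_k$, and every $f_k$ is a nonzero multiple of some $[f_i,f_j]$. Theorem~3.1 of~\cite{chen} shows that distinguished vector fields give path-controllability, and that \emph{codistinguished} functions, defined similarly through Lie derivatives, give observability. Theorem~3.2 there extends this to \emph{pre-distinguished} sets, whose brackets form a distinguished set up to scaling. Chen~\cite{bloch} later proved observability results with an unknown population density for Bloch equations observed through a spherical harmonic.

For general vector fields, the criteria of Agrachev, Baryshnikov and Sarychev~\cite{abs} and of Agrachev and Sarychev~\cite{as} take as a hypothesis an approximation property of the brackets in an infinite-dimensional space. Jiang and Chen~\cite{jc} construct three vector fields that generate a dense Lie algebra on a semisimple matrix group. Here the approximation property is a conclusion, drawn from a pointwise rank condition, and the Lie algebra of $F$ need not be dense.

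\subsection{Outline of contribution and organization of the paper}

\emph{Controllability and observability.} Theorem~\ref{thm:main} is stated and proved in Section~\ref{sec:main}. It contains the controllability parts of~\cite[Theorems~3.1 and~3.2]{chen}. On compact manifolds it also contains, and sharpens, the observability of distinguished ensembles. The main step is to produce vector fields that act on a prescribed part of the population. We obtain them from the resolvent of the subelliptic operator $\sum_i(\ad f_i)^2$, whose compactness takes the place of finite dimensionality. A related use of the Casimir element of $\mathfrak{so}(3)$ occurs in~\cite{bloch}.

\emph{Existence.} Section~\ref{sec:exist} gives a controllable and observable ensemble on every compact $M$. The existence theorem of~\cite{chen} concerns semisimple Lie groups, and gives full observability when the center is trivial.

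Notation is collected in Section~\ref{sec:not}.

\section{Definitions and Notations}\label{sec:not}

\emph{1. Vector fields.} Let $\X(M)$ be the Lie algebra of smooth vector fields, with the topology of locally uniform convergence of all derivatives. We write $e^{tv}$ for the flow of $v$. For a subspace $\mathfrak a\subset\X(M)$, put $\mathfrak a(x)=\{v(x):v\in\mathfrak a\}$. We call $\mathfrak a$ \textbf{transitive} if $\mathfrak a(x)=T_xM$ for all $x$.

Let $L_1=\operatorname{span}F$ and $L_{k+1}=[L_1,L_k]$, so that $[L_j,L_k]\subset L_{j+k}$. Put $\g^k=\sum_{j\ge k}L_j$. Then $\g=\g^1$ is the Lie algebra generated by $F$, and $\g^2=[\g,\g]$. The closure of $\g$ is $\gb$. The set $F$ is \textbf{bracket generating} if $\g$ is transitive. In that case any two points are joined by a composition of flows of the $f_i$, by the Chow--Rashevsky theorem. For compact $M$, we denote by $G$ the group of these compositions.

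\emph{2. The Lie algebra of the ensemble.} Let $P_k$ be the space of homogeneous polynomials of degree $k$ in $\rho_1,\dots,\rho_r$, viewed as functions of $\sigma$. The maps $\rho_sf_i:\Sigma\to\X(M)$ generate, under the pointwise bracket, the Lie algebra
\[
\cL=\operatorname{span}\{P\xi:\ P\in P_k,\ \xi\in L_k,\ k\ge1\}.
\]
For closed $K\subset\Sigma$, let $\cW_K$ be the closure of $\cL|_K$ in $C(K,\X(M))$. It is a Lie algebra contained in $C(K,\gb)$. For $U$ open in $K$, let $C_c(U)$ be the space of continuous functions on $K$ with support in $U$.

\begin{lemma}\label{lem:dense}
Let $k,d\ge1$. The space $\sum_{j\ge0}P_{k+dj}$ is dense in $C(K)$. If no two of the vectors $\rho(\sigma)$ are proportional, then so is $\sum_{j\ge1}|\rho|^{-2dj}P_{k+2dj}$.
\end{lemma}

\begin{proof}
The first space contains $\rho_1^k$ times the unital algebra generated by $P_d$. Since $\rho_1$ has constant sign, the functions $\rho_1^{d-1}\rho_s$ determine $\rho$, so this algebra separates points. The second space contains $\rho_1^k$ times the unital algebra generated by the $\rho_s\rho_{s'}/|\rho|^2$, and these functions determine the line $\R\rho$. The Stone--Weierstrass theorem applies in both cases.
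\end{proof}

\section{Nonresonant Ensemble Systems}\label{sec:main}

\subsection{The derived rank condition and nonresonance}

\begin{definition}[Derived rank condition]
The set $F$ satisfies the \textbf{derived rank condition} if $[\g,\g]$ is transitive.
\end{definition}

\begin{lemma}\label{lem:drc}
1) If the derived rank condition holds, then $\g^k$ is transitive for every $k$.

2) Suppose that $F$ is bracket generating and $\g^2(x_0)\ne T_{x_0}M$ for some $x_0$. Then there is a nowhere zero, closed, analytic one-form $\omega$ that annihilates $\g^2$ and for which every $\omega(f_i)$ is constant.
\end{lemma}

\begin{proof}
1) Fix $x$, and let $\mathfrak h$ be the subalgebra of fields in $\g$ that vanish at $x$. If $\g^k(x)=T_xM$, then $\g=\mathfrak h+\g^k$. Hence $\g^2\subset\mathfrak h+\g^{k+1}$, and so $\g^{k+1}(x)=T_xM$.

2) Let $\alpha\in T^*_{x_0}M$ be nonzero and annihilate $\g^2(x_0)$. Put $\chi(\xi)=\alpha(\xi(x_0))$ for $\xi\in\g$. Consider $g_t=e^{t_kf_{i_k}}\circ\dots\circ e^{t_1f_{i_1}}$. The set of $t\in\R^k$ for which $g_t(x_0)$ is defined is open and connected. On it, the function $\alpha((g_t^*\xi)(x_0))$ is analytic. Its Taylor coefficients of positive order at $0$ are values of $\chi$ on $\g^2$, so it is identically $\chi(\xi)$.

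Every $x\in M$ has the form $g_t(x_0)$. Thus $\xi(x)=0$ implies $\chi(\xi)=0$, and $\omega_x(\xi(x))=\chi(\xi)$ defines a nowhere zero one-form. It is analytic, since $\g$ contains a local frame at each point. Finally, $d\omega(\xi,\eta)=-\chi([\xi,\eta])=0$ for $\xi,\eta\in\g$.
\end{proof}

For compact $M$, we call $F$ \textbf{primitive} if $G$ preserves no smooth involutive subbundle of $TM$ other than $0$ and $TM$.

\begin{definition}[Nonresonance]\label{def:nonres}
The pair $(F,\rho)$ is \textbf{nonresonant} if at least one of the following holds:
\begin{enumerate}
\item[(a)] No two of the vectors $\rho(\sigma)$, $\sigma\in\Sigma$, are proportional, and either $M$ is compact or $\dim\g<\infty$.
\item[(b)] Either $M$ is compact and $F$ is primitive, or $\g$ is finite dimensional and simple.
\item[(c)] For each $i$, there is an infinite arithmetic progression of integers $k$ with $f_i\in L_k$.
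\end{enumerate}
\end{definition}

\begin{example}\label{ex:nonres}
The requirement on $\rho$ in (a) holds if the constant function $1$ is a linear combination of the $\rho_s$, as it is in~\cite[Remark~1]{chen}. For compact $M$, case (a) then places no restriction on $F$.

Cases (b) and (c) place no restriction on $\rho$ beyond~\eqref{eq:sep}. The tangent bundle of an even-dimensional sphere, or of a closed surface of nonzero Euler characteristic, has no proper nonzero subbundle. On these manifolds every pair satisfies (b).

A distinguished set has $L_k=L_1$ for all $k$, so it satisfies (c). So does a pre-distinguished set, by~\cite[Proposition~3.3]{chen}. Both satisfy the derived rank condition.
\end{example}

\subsection{Controllability and observability of nonresonant ensembles}

The next two definitions follow~\cite{chen,bloch}.

\begin{definition}[Ensemble controllability]
System~\eqref{eq:sys} is \textbf{approximately ensemble path-controllable} if, for every $T>0$, every continuous $\hat x:[0,T]\times\Sigma\to M$ and every $\epsilon>0$, some control produces from the profile $\hat x_\Sigma(0)$ a solution with $\mathrm d_M(x_\sigma(t),\hat x_\sigma(t))<\epsilon$ on $[0,T]\times\Sigma$.
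\end{definition}

\begin{definition}[Ensemble observability]
Two pairs $(x_\Sigma(0),\mu)$ and $(\bar x_\Sigma(0),\bar\mu)$ are \textbf{output equivalent} if they give the same output for every control. For fixed $\mu$, let $O(x_\Sigma(0))$ be the set of profiles output equivalent to $x_\Sigma(0)$. The system is \textbf{ensemble observable} if each such set has one element. It is \textbf{weakly ensemble observable} if, for each $x_\Sigma(0)$, there is $\epsilon>0$ such that every other element of $O(x_\Sigma(0))$ satisfies $\mathrm d_M(x_\sigma(0),\bar x_\sigma(0))\ge\epsilon$ for all $\sigma$.
\end{definition}

Let $M$ be compact and $F$ bracket generating. Write $x\approx\bar x$ if $\phi(gx)=\phi(g\bar x)$ for all $g\in G$. This is indistinguishability for the single system $\dot x=\sum u_if_i(x)$ with output $\phi(x)$. The group $G$ permutes the equivalence classes transitively, so they have a common size $N_\phi\in\{1,2,\dots,\infty\}$. The single system is observable exactly when $N_\phi=1$. Each class lies in a fiber of $\phi$, so
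\begin{equation}\label{eq:N}
N_\phi\le\min_{x\in M}|\phi^{-1}(\phi(x))|.
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:sys} under the assumptions of Section~\ref{ssec:model}, and let $(F,\rho)$ be nonresonant.
\begin{enumerate}
\item[1)] The following are equivalent:
\begin{enumerate}
\item[(i)] $F$ satisfies the derived rank condition;
\item[(ii)] the system is approximately ensemble path-controllable for every drift;
\item[(iii)] the system is approximately ensemble path-controllable for $f_0=0$;
\item[(iv)] $F$ is bracket generating, and the system is approximately ensemble path-controllable for some drift.
\end{enumerate}
\item[2)] Suppose that $M$ is compact, the derived rank condition holds, and $\phi$ is not constant. Then $(x_\Sigma(0),\mu)$ and $(\bar x_\Sigma(0),\bar\mu)$ are output equivalent if and only if $\mu=\bar\mu$ and
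\begin{equation}\label{eq:indiv}
\phi(x_\sigma(t))=\phi(\bar x_\sigma(t))\quad\text{for all $\sigma$, all $t\ge 0$ and all controls.}
\end{equation}
If $N_\phi<\infty$, the system is weakly ensemble observable and $|O(x_\Sigma(0))|\le N_\phi$. For $f_0=0$, it is weakly ensemble observable if and only if $N_\phi<\infty$, and ensemble observable if and only if $N_\phi=1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:chow}
Let $M$ be compact, with first Betti number zero or with nonzero Euler characteristic, and let $(F,\rho)$ be nonresonant. Then~\eqref{eq:sys} is approximately ensemble path-controllable for every drift if and only if $F$ is bracket generating.
\end{corollary}

\begin{proof}
Every closed one-form on such a manifold has a zero. Apply Lemma~\ref{lem:drc} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
By Example~\ref{ex:nonres}, item 1 contains the controllability theorems of~\cite{chen}. For a distinguished ensemble on a compact manifold, \cite{chen} bounds $|O(x_\Sigma(0))|$ by the size of the largest fiber of $\phi$. Item 2 and~\eqref{eq:N} bound it by the size of the smallest, and need no algebraic relation between $\phi$ and $F$. The observability statement of~\cite{chen} also applies to noncompact $M$ and to sets $F$ that fail the derived rank condition. Item 2 does not address those cases.
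\end{remark}

The next example shows that nonresonance cannot be omitted. It also shows that the requirement on $\rho$ in (a) is the weakest one under which item 1 holds for all $F$ on all compact manifolds.

\begin{example}\label{ex:res}
Suppose that $\rho(\sigma')=\lambda\rho(\sigma)$ with $\sigma\ne\sigma'$, so that $\lambda\ne0,1$. Let $X_1,X_2,X_3$ be a basis of left-invariant fields on $\SO(3)$ with $[X_1,X_2]=X_3$ and cyclically. On $M=\SO(3)\times\SO(3)$, take $f_0=0$ and $f_i=(X_i,\lambda X_i)$. The brackets include the fields $(X_i,\lambda^2X_i)$. Hence $\g=\mathfrak{so}(3)\oplus\mathfrak{so}(3)$, and the derived rank condition holds. However, the second component of system $\sigma$ and the first component of system $\sigma'$ solve the same equation. The ensemble is therefore not path-controllable.

Item 2 can fail too. Take $\lambda=2$, $\Sigma=[1,4]$, $\rho(\sigma)=\sigma$, $d\mu=d\sigma/\sigma$, and the matrix-valued observation $\phi(g,h)=g+h$. The value $2I$ is taken once, so $N_\phi=1$. Let $\gamma:\R\to\SO(3)$ be continuous, nonconstant, and equal to $I$ outside $[2,4]$. The substitution $\sigma\mapsto2\sigma$ shows that the profiles $(\gamma(\sigma),I)$ and $(I,\gamma(2\sigma))$ are output equivalent.
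\end{example}

Both items of the theorem rest on the following localization property, which is proved in Section~\ref{ssec:loc}.

\begin{proposition}\label{prop:loc}
Let $(F,\rho)$ be nonresonant and let the derived rank condition hold. For every nonempty closed $K\subset\Sigma$, there are a nonempty relatively open $U\subset K$ and a transitive subspace $\ii\subset\X(M)$ such that $cv\in\cW_K$ for all $c\in C_c(U)$ and $v\in\ii$.
\end{proposition}

\subsection{Proof of approximate ensemble path-controllability}

We need Lie extension with uniformity in the parameter. The technique is standard~\cite{liu,abs}; we include the argument in the form required here.

\begin{lemma}\label{lem:ext}
Let $w:[0,T]\to\cW_K$ be piecewise continuous, and let $Z\subset K\times M$ be compact. Suppose that the solutions of $\dot x=f_0(x,\sigma)+w(t)(\sigma)(x)$ with $(\sigma,x(0))\in Z$ exist on $[0,T]$. Then they can be approximated, uniformly on $[0,T]\times Z$, by solutions of~\eqref{eq:sys} with the same initial data and a common piecewise continuous control.
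\end{lemma}

\begin{proof}
All estimates are made on a compact neighborhood of the given trajectories, uniformly in $\sigma$. We use the averaging principle: if time-dependent fields $Y_\nu$ and $Y$ are uniformly bounded in $C^1$ and $\int_0^t(Y_\nu-Y)\to0$ uniformly, then the trajectories of $Y_\nu$ converge uniformly to those of $Y$. By this principle we may assume that $w$ is a finite combination of iterated brackets of the $\rho_sf_i$, with coefficients smooth in $t$.

Write the right-hand side as $Y+\alpha(t)[v,v']$, where $[v,v']$ is one of the longest brackets that occur. Replace it by $Y+\dot b_\nu v+\dot c_\nu v'$, where
\[
b_\nu(t)=\nu^{-1}\sin(\nu^2t),\qquad c_\nu(t)=\int_0^t2\nu\alpha(\tau)\sin(\nu^2\tau)\,d\tau=O(1/\nu).
\]
The substitution $x=e^{b_\nu v}e^{c_\nu v'}z$ tends to the identity, and it gives
\[
\dot z=(e^{c_\nu v'})^*\big((e^{b_\nu v})^*(Y+\dot c_\nu v')-\dot c_\nu v'\big)
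=Y+2\alpha\sin^2(\nu^2t)[v,v']+O(1/\nu),
\]
with the error measured in $C^1$. As $\nu\to\infty$, the trajectories converge to those of $Y+\alpha[v,v']$. Finitely many such replacements remove all brackets.
\end{proof}

\emph{Proof that (i) implies (ii).} We argue with a minimal closed set, as in Ransford's proof of the Bishop--Stone--Weierstrass theorem~\cite{ransford}. After a small perturbation that keeps the initial profile, we may assume that $\hat x$ is piecewise geodesic in $t$, for a partition of $[0,T]$ independent of $\sigma$. We may also assume that $\epsilon$ is less than the injectivity radius at every point of the image of $\hat x$.

Say that a piecewise continuous control \emph{serves} $\sigma$ if its solution satisfies $\mathrm d_M(x_\sigma(t),\hat x_\sigma(t))<\epsilon$ on $[0,T]$. The set served by a given control is open. Call a closed set \emph{bad} if no control serves all its points. By compactness, the intersection of a chain of bad sets is bad. Suppose that $\Sigma$ is bad. Zorn's lemma then gives a minimal bad set $K$, which is nonempty. Take $U$ and $\ii$ from Proposition~\ref{prop:loc}.

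By minimality, some control $u$, with solution $x_\sigma(t)$, serves a relatively open set $V\subset K$ containing $K\setminus U$. Choose a continuous $\theta:K\to[0,1]$ that is supported in $V$ and equals $1$ near $K\setminus U$. Define
\[
z_\sigma(t)=\exp_{\hat x_\sigma(t)}\!\big(\theta(\sigma)\exp^{-1}_{\hat x_\sigma(t)}x_\sigma(t)\big)
\]
for $\sigma\in V$, and $z_\sigma=\hat x_\sigma$ on $K\setminus V$. Then $z_\sigma(0)=\hat x_\sigma(0)$, and $\mathrm d_M(z,\hat x)<\epsilon$ on $[0,T]\times K$. The defect
\[
e(t,\sigma)=\dot z_\sigma-f_0(z_\sigma,\sigma)-\sum_{i,s} u_{i,s}\rho_s(\sigma)f_i(z_\sigma)
\]
is jointly continuous on each time piece, and it vanishes where $\theta=1$.

Choose finitely many $v_k\in\ii$ that span the tangent spaces along the compact image of $z$. Write $e=\sum_kc_k(t,\sigma)v_k(z_\sigma(t))$, with the coefficient vector of least norm. The $c_k$ are jointly continuous on each time piece, and $c_k(t,\cdot)\in C_c(U)$. Thus $z$ is the solution associated with
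\[
w(t)=\sum_{i,s} u_{i,s}(t)\rho_sf_i+\sum_kc_k(t,\cdot)v_k\in\cW_K.
\]
By Lemma~\ref{lem:ext}, some control serves all of $K$. This is a contradiction.

\medskip
\emph{Proof that (ii) implies (iii), and (iii) implies (iv).} The first implication is trivial. For the second, suppose that $\g(x_0)\ne T_{x_0}M$. By Nagano's theorem~\cite{nagano}, a neighborhood of $x_0$ contains a closed submanifold through $x_0$, of dimension $\dim\g(x_0)<n$, to which every $f_i$ is tangent. For $f_0=0$, a solution that starts at $x_0$ and stays in the neighborhood stays on the submanifold. It cannot follow a short path that leaves the submanifold.

\medskip
\emph{Proof that (iv) implies (i).} Suppose that (i) fails, and take $\omega$ from Lemma~\ref{lem:drc}. Choose a closed coordinate ball of radius $2$ on which $\omega=dh$, where $h$ is a positive multiple of the first coordinate. Since $\Sigma$ is infinite, there are distinct $\sigma_0,\dots,\sigma_r$ and numbers $\beta_k$, not all zero, with $\sum\beta_k\rho(\sigma_k)=0$. Put $H(t)=\sum\beta_kh(x_{\sigma_k}(t))$. Each $\omega(f_i)$ is constant, so the controls cancel in $\dot H$. Hence $|\dot H|\le C$ while the solutions stay in the ball, with $C$ independent of the control.

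Choose a polynomial $p$ in $\rho$ with $|p|\le1$ and $\gamma:=\sum\beta_kh(p(\sigma_k)e_1)>0$, where $e_1$ is the first coordinate vector. Let $CT<\gamma/2$, and take the target $\hat x_\sigma(t)=(t/T)p(\sigma)e_1$. Close tracking would give $H(0)=0$ and $H(T)>\gamma/2$, which is impossible. This proves item 1. \qed

The targets used for necessity can be taken analytic when $\Sigma$ and $\rho$ are. So item 1 also holds for the analytic profiles of~\cite{chen}.

\subsection{Proof of ensemble observability}

Clearly $\mu=\bar\mu$ and~\eqref{eq:indiv} imply output equivalence. Conversely, let the two pairs be output equivalent. Consider the signed measures
\begin{equation}\label{eq:meas}
\mu-\bar\mu\qquad\text{and}\qquad \phi^j(x_\sigma(t))\,d\mu-\phi^j(\bar x_\sigma(t))\,d\bar\mu,
\end{equation}
for all $j$, all $t$ and all controls. Let $K$ be the closure of the union of their supports. We show that $K$ is empty. Suppose not, and take $U$ and $\ii$ from Proposition~\ref{prop:loc}. The outputs still agree if we integrate over $K$ only.

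Let $p$ and $\bar p$ be the densities of $\mu$ and $\bar\mu$ with respect to $\mu+\bar\mu$. Fix a control and a time, and let $z_\Sigma$ and $\bar z_\Sigma$ be the profiles reached. Take $c\in C_c(U)$ and $v_1,\dots,v_k\in\ii$. Continue the motion by applying $\tau^{-1}cv_1,\dots,\tau^{-1}cv_k\in\cW_K$ in turn, each for time $\tau$. We use Lemma~\ref{lem:ext}, with $Z$ the union of the graphs of the two profiles over $K$, and then let $\tau\to0$. This gives
\begin{equation}\label{eq:int}
\int_K\big(p\,\phi(g_{c(\sigma)}z_\sigma)-\bar p\,\phi(g_{c(\sigma)}\bar z_\sigma)\big)\,d(\mu+\bar\mu)=0,
\qquad g_a:=e^{av_k}\circ\dots\circ e^{av_1}.
\end{equation}
Let $c$ converge boundedly and almost everywhere to the indicator function of a Borel subset of $U$, and subtract~\eqref{eq:int} for $c=0$. Since the subset is arbitrary, we obtain for $g=g_1$ that
\begin{equation}\label{eq:pt}
p(\sigma)\big(\phi(gz_\sigma)-\phi(z_\sigma)\big)=\bar p(\sigma)\big(\phi(g\bar z_\sigma)-\phi(\bar z_\sigma)\big)
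\quad\text{for almost every }\sigma\in U.
\end{equation}

Choose finitely many fields in $\ii$ that span every tangent space. Their flows at rational times generate a countable group, all of whose orbits are dense. For almost every $\sigma\in U$, equation~\eqref{eq:pt} holds for all $g$ in this group. Taking the supremum over $g$ gives
\[
p(\sigma)\big(\max\phi^j-\phi^j(z_\sigma)\big)=\bar p(\sigma)\big(\max\phi^j-\phi^j(\bar z_\sigma)\big).
\]
The infimum gives the same identity with $\min\phi^j$. Subtracting the two identities for a nonconstant $\phi^j$ shows that $p=\bar p=1/2$ almost everywhere on $U$. It follows that $\phi(z_\sigma)=\phi(\bar z_\sigma)$ almost everywhere on $U$. So all the measures~\eqref{eq:meas} are supported in the closed set $K\setminus U$, contrary to the definition of $K$.

Hence $K$ is empty, and $\mu=\bar\mu$. Since $\mu$ has full support and profiles are continuous, \eqref{eq:indiv} follows.

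It remains to prove the statements about $N_\phi$. Since $\rho_1(\sigma)\ne0$, short and large controls make the flow of system $\sigma$ approximate any $g\in G$. So~\eqref{eq:indiv} implies that $x_\sigma(0)\approx\bar x_\sigma(0)$ for all $\sigma$. For $f_0=0$ the converse holds as well.

Suppose that $N_\phi<\infty$, and fix $x_0\in M$. Let $G_k$ consist of the compositions of $k$ flows of the $f_i$ with times in $[-k,k]$. The compact sets $G_kx_0$ cover $M$, so one of them has an interior point. Finitely many of its $G$-translates cover $M$, and so $G_kx_0=M$ for some $k$. Every class of $\approx$ is thus the image of the finite class of $x_0$ under an element of $G_k$. These maps are uniformly bi-Lipschitz. Hence there is $\epsilon>0$ such that distinct equivalent points are at least $\epsilon$ apart.

Since $\Sigma$ is connected, two output equivalent profiles either coincide or are at least $\epsilon$ apart at every $\sigma$. This gives weak ensemble observability. Evaluation at one $\sigma$ gives $|O(x_\Sigma(0))|\le N_\phi$.

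Finally, let $f_0=0$. Constant profiles with values in one class are output equivalent, so ensemble observability forces $N_\phi=1$. The classes are compact, so an infinite class contains an accumulation point. Thus weak ensemble observability forces $N_\phi<\infty$. This proves item 2. \qed

\subsection{Analysis and proof of Proposition~\ref{prop:loc}}\label{ssec:loc}

Fix a nonempty closed $K\subset\Sigma$. In spectral arguments we complexify all spaces without changing the notation. We use four classical results.

\begin{itemize}
\item \emph{H\"ormander's estimate}~\cite{hormander}. If $M$ is compact and $F$ is bracket generating, there is $\delta>0$ such that $\|h\|_{H^\delta}\le C(\sum_i\|f_ih\|_{L^2}+\|h\|_{L^2})$ for all smooth functions $h$.

\item \emph{Chernoff's formula}~\cite[\S III.5]{en}. Let $V(t)$, $t\ge0$, be a strongly continuous family of operators on a Banach space, with $V(0)=1$ and $\|V(t)\|\le e^{Ct}$. Suppose that $V'(0)v=Dv$ on a dense subspace whose image under $z-D$ is dense for some $z>C$. Then the closure of $D$ generates a strongly continuous semigroup, and $V(t/k)^kv\to e^{tD}v$ locally uniformly in $t$.

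\item \emph{The completeness theorem}~\cite[\S XI.9]{ds}. Let a closed, densely defined operator on a Hilbert space have its resolvent in the Schatten class of exponent $p<\infty$. Suppose that the resolvent is $O(1/|z|)$ at infinity along finitely many rays that divide the plane into angles less than $\pi/p$. Then the generalized eigenvectors span a dense subspace.

\item \emph{The Engel--Jacobson theorem}~\cite[Ch.~II]{jacobson}. Let a set of nilpotent operators on a finite-dimensional space be closed under commutators. Then all sufficiently long products of its elements vanish.
\end{itemize}

For compact $M$, let $H^s$ be the Sobolev space of vector fields with norm $\|v\|_s=\|J^sv\|_{L^2}$, where $J=(1+\nabla^*\nabla)^{1/2}$. Put
\[
A_i=\ad f_i,\qquad D=\sum_{i=1}^mA_i^2,\qquad \Psi_i(\tau)=(e^{\tau f_i})^*,\qquad V_i(t)=\int_\R\gamma_t(\tau)\Psi_i(\tau)\,d\tau,
\]
where $\gamma_t(\tau)=(4\pi t)^{-1/2}e^{-\tau^2/4t}$. For each integer $\ell\ge0$, $\Psi_i$ is a strongly continuous group on $H^\ell$. Its norm grows at most exponentially. Hence $V_i$ is a strongly continuous semigroup that preserves smooth fields, and $\frac{d}{dt}V_i(t)v=A_i^2V_i(t)v$ for smooth $v$.

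\begin{lemma}\label{lem:heat}
Let $M$ be compact and $F$ bracket generating.
\begin{enumerate}
\item[1)] For each integer $\ell\ge0$, the closure $D_\ell$ of $D$ in $H^\ell$ has compact resolvent and generates a semigroup. Moreover, $(V_1(t/k)\cdots V_m(t/k))^kv\to e^{tD_\ell}v$ locally uniformly in $t\ge0$.
\item[2)] If $v\in H^0$ is annihilated by every spectral projection of $D_0$, then $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $A_i$ and $-A_i^*$ differs from $\nabla_{f_i}$ by an operator of order zero. Since $J^s$ and $A_i$ have scalar principal symbols, $J^sA_iJ^{-s}-A_i$ also has order zero. So for every real $s$ and smooth $v$,
\begin{equation}\label{eq:energy}
\big|\langle A_i^2v,v\rangle_s+\|A_iv\|_s^2\big|\le C_s\|A_iv\|_s\|v\|_s.
\end{equation}
Hence $\operatorname{Re}\langle(z-D)v,v\rangle_s\ge\frac12(\sum_i\|A_iv\|_s^2+\|v\|_s^2)$ for all real $z\ge z_s$, for some $z_s$. Apply H\"ormander's estimate to the components of $J^sv$, using a partition of unity. We obtain
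\begin{equation}\label{eq:sub}
\|v\|_{s+\delta}\le C_s'\Big(\sum_i\|A_iv\|_s+\|v\|_s\Big)\le C_s''\|(z-D)v\|_s,\qquad z\ge z_s.
\end{equation}
The same estimate holds for the formal adjoint $D^*$.

Let $z$ be large and $v'$ smooth. The estimate for $D^*$ with $s=-\ell-2$, together with the Hahn--Banach theorem, gives $v\in H^{\ell+2}$ with $(z-D)v=v'$. Approximating $v$ by smooth fields shows that $z-D$ has dense range in $H^\ell$. By~\eqref{eq:sub}, $z-D_\ell$ then has an inverse that is bounded from $H^\ell$ to $H^{\ell+\delta}$, and hence compact on $H^\ell$. By~\eqref{eq:energy}, $\|V_i(t)\|\le e^{Ct}$ on $H^\ell$. Chernoff's formula now gives item 1.

The inclusion $H^\delta\subset H^0$ belongs to every Schatten class of exponent greater than $n/\delta$, and so does the resolvent of $D_0$. By~\eqref{eq:energy}, the numerical range of $D_0$ lies in a region $\operatorname{Re}z\le C-c(\operatorname{Im}z)^2$ with $c>0$. Outside this region, the norm of the resolvent is at most the inverse distance to the region. It is therefore $O(1/|z|)$ on every ray except the negative real axis. The adjoint of $D_0$ has the same properties, so its generalized eigenvectors span a dense subspace. A vector as in item 2 is orthogonal to all of them.
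\end{proof}

The resolvents of the $D_\ell$ are meromorphic on $\C$. They agree on smooth fields for large real $z$, and hence everywhere. So the resolvent and its Laurent coefficients act on smooth fields, independently of $\ell$.

We now treat two settings together:
\begin{enumerate}
\item[(I)] $M$ is compact, $F$ is bracket generating, $E=\gb$, $B=D$ and $d=1$.
\item[(II)] $E$ is a finite-dimensional quotient of $\gb$ by a closed ideal, possibly zero, and $B=(\ad\eta)^2$ for some $\eta\in L_d$.
\end{enumerate}
In both, $BL_k\subset L_{k+2d}$. The resolvent $R(z)=(z-B)^{-1}$ is meromorphic. Its principal part at $\lambda$ is the finite sum
\[
\sum_{j\ge0}(z-\lambda)^{-j-1}(B-\lambda)^j\Pi_\lambda,
\]
where the spectral projection $\Pi_\lambda$ has finite rank, and is zero off the spectrum.

Let $\cW^E$ be the closure of the image of $\cL$ in $C(K,E)$, so that $\cW^E=\cW_K$ when $E=\gb$. Put
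\[
q=|\rho|^{2d},\qquad a=\min_Kq>0,\qquad b=\max_Kq,\qquad S=\{0\}\cup[a,b]\cdot\operatorname{spec}B.
\]

\begin{lemma}\label{lem:res}
In either setting, for $w\in\cL$ and $z\notin S$, the map $\sigma\mapsto q(\sigma)^{-1}R(z/q(\sigma))w(\sigma)$ belongs to $\cW^E$.
\end{lemma}

\begin{proof}
The map is $(z-qB)^{-1}w$, and it is holomorphic in $z\notin S$. The set $S$ consists of the isolated point $0$ and a locally finite union of compact radial segments. All but countably many open rays from $0$ avoid it, so its complement is connected. By the identity theorem, it is enough to treat large real $z$. In setting (II) the Neumann series does this, because $qB$ preserves $\cL$.

In setting (I), let $\cW_\ell$ be the closure of $\cL|_K$ in $C(K,H^\ell)$. Since $\cW_K=\bigcap_\ell\cW_\ell$, we may fix $\ell$. Let $u\in\R^r$. For $\xi\in\g$, the field $(\Psi_i(\tau)\xi)(x)$ is analytic in $(\tau,x)$, and $M$ is compact. So for $w\in\cL$, the curve $t\mapsto\Psi_i(t\langle u,\rho\rangle)w$ is real analytic in $C(K,H^\ell)$. Its Taylor coefficients at $0$ lie in $\cL$, so the whole curve lies in $\cW_\ell$. By continuity,
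\begin{equation}\label{eq:inv}
\Psi_i(\langle u,\rho\rangle)\,\cW_\ell\subset\cW_\ell.
\end{equation}
It follows that $\cW_\ell$ is invariant under
\[
V_i(tq)=\int_{\R^r}\gamma_t(u_1)\cdots\gamma_t(u_r)\,\Psi_i(\langle u,\rho\rangle)\,du.
\]
The convergence in Lemma~\ref{lem:heat} is locally uniform in time, and $q$ is bounded. Therefore $e^{tqD}w\in\cW_\ell$ for $w\in\cL$. For large real $z$, we conclude that $(z-qD)^{-1}w=\int_0^\infty e^{-zt}e^{tqD}w\,dt\in\cW_\ell$.
\end{proof}

Taking $K$ to be a point shows that the Laurent coefficients of $R(z)\xi$ lie in $E$ for every $\xi\in\g$.

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Define the closed subspace
\[
\ii_K=\{v\in\gb:\ cv\in\cW_K\text{ for all }c\in C(K)\}.
\]
It is an ideal of $\gb$, because $c[f_i,v]=[\rho_1f_i,(c/\rho_1)v]$. In cases (a) and (c) we show that $\ii_K$ is transitive, so that $U=K$ works.

\medskip
\emph{Case (c).} By Lemma~\ref{lem:dense}, each $f_i$ lies in $\ii_K$. Hence $\g\subset\ii_K$.

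\medskip
\emph{Case (a).} We first show that, in either setting,
\begin{equation}\label{eq:key}
c\,(1-\Pi_0)\xi\in\cW^E\qquad\text{for all }c\in C(K),\ \xi\in\g.
\end{equation}
Write $R(z)=\sum_jR_jz^j$ near $0$. The identity $R(z)(z-B)=1$ gives $R_0B=\Pi_0-1$, and $R_jB=R_{j-1}$ for $j\ge1$. Thus $R_{j-1}B^j=\Pi_0-1$ for $j\ge1$.

Let $\xi\in L_k$ and $P\in P_{k+2dj}$, so that $w=PB^j\xi\in\cL$. By Lemma~\ref{lem:res}, the coefficient of $z^{j-1}$ in $q^{-1}R(z/q)w$ lies in $\cW^E$. This coefficient is $q^{-j}P\,(\Pi_0-1)\xi$. The second part of Lemma~\ref{lem:dense} now gives~\eqref{eq:key}. Note that $\Pi_0$ is real, since $B$ is.

Next, $\ii_K$ has finite codimension in $\gb$. This is clear if $\dim\g<\infty$. If $M$ is compact, then~\eqref{eq:key} in setting (I) gives $\g\subset\ii_K+\Pi_0\g$. This sum is closed because $\Pi_0$ has finite rank, so it equals $\gb$.

Now use setting (II) with $E=\gb/\ii_K$. Let $\pi$ be the quotient map and $\iota$ a linear section. By partitions of unity, $C(K,\ii_K)\subset\cW_K$. Hence $w-\iota\pi w\in\cW_K$ for every $w\in C(K,\gb)$. This gives $\iota\pi\cL\subset\cW_K$, and by continuity $\iota\cW^E\subset\cW_K$. By~\eqref{eq:key}, we obtain $\iota(1-\Pi_0)E\subset\ii_K$, which means that $\Pi_0=1$ on $E$.

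Thus $\ad\eta$ is nilpotent on $E$ for every $\eta\in\bigcup_dL_d$. These operators form a set closed under commutators. By the Engel--Jacobson theorem, $\g^k\subset\ii_K$ for some $k$. By Lemma~\ref{lem:drc}, $\ii_K$ is transitive.

\medskip
\emph{Case (b).} We localize near the minimum of $q$, in four steps.

\emph{Step 1: choice of an eigenvalue.} We choose a setting with $E=\gb$ in which
\[
\Lambda=\{\lambda\ne0:\ \Pi_\lambda\g\ne0\}
\]
is nonempty. If $\dim\g=\infty$, then $M$ is compact, and we use setting (I). Some nonzero $\xi\in\g$ has $\Pi_0\xi=0$, so $\Lambda$ is nonempty by Lemma~\ref{lem:heat}.

If $\dim\g<\infty$, then $\g$ is not nilpotent, by Lemma~\ref{lem:drc}. By the Engel--Jacobson theorem, there are $d$ and $\eta\in L_d$ such that $\ad\eta$ is not nilpotent. We use setting (II) with this $\eta$. In this case $\Psi_i(\tau)$ means $e^{\tau\ad f_i}$, all Sobolev norms are replaced by one norm on $\g$, and~\eqref{eq:inv} follows from the exponential series.

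Take $\lambda\in\Lambda$ of least modulus. Since $\Lambda$ is discrete, there is $\kappa>1$ such that the segment $\lambda\cdot(0,\kappa)$ meets $\Lambda$ only at $\lambda$. Put
\[
U=\{\sigma\in K:\ q(\sigma)<\kappa a\},\qquad N=B-\lambda.
\]
Let $p\ge0$ be the largest integer with $N^p\Pi_\lambda\g\ne0$.

\emph{Step 2: the jump of the resolvent.} For $w\in\cL$ and a smooth function $h$ on $\R$, put
\[
T_w(h)=\sum_{j=0}^p\frac{h^{(j)}(q)}{j!}\Big(\frac q\lambda\Big)^jN^j\Pi_\lambda w.
\]
We claim that
\begin{equation}\label{eq:jump}
T_w(h)\in\cW_K\qquad\text{for all }h\in C_c^\infty((0,\kappa a)).
\end{equation}
Let $h_\zeta(t)=(\zeta-t)^{-1}$ for nonreal $\zeta$. Separating the principal part of $R$ at $\lambda$ gives
\[
q^{-1}R(\lambda\zeta/q)w=\lambda^{-1}T_w(h_\zeta)+Q(\zeta).
\]
For $\zeta\in(0,\kappa a)$, the points $\lambda\zeta/q(\sigma)$ lie in a compact part of $\lambda\cdot(0,\kappa)$. For $\xi\in\g$, the only possible pole of $R(z)\xi$ on this segment is $\lambda$. So $Q$ extends holomorphically to a neighborhood of $(0,\kappa a)$.

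Let $\psi$ be a continuous linear functional on $C(K,H^\ell)$ that vanishes on $\cL$. For nonreal $\zeta$ near a point of $(0,\kappa a)$, we have $\lambda\zeta\notin S$. Lemma~\ref{lem:res} then gives $\psi(T_w(h_\zeta))=-\lambda\psi(Q(\zeta))$. The left side is the Cauchy transform of the compactly supported distribution $\psi\circ T_w$ on $\R$. A distribution equals the jump of its Cauchy transform across the real axis, up to a constant factor. Here there is no jump on $(0,\kappa a)$, so $\psi\circ T_w$ vanishes there. The Hahn--Banach theorem gives~\eqref{eq:jump}.

\emph{Step 3: an ideal of oscillating fields.} Call a family $w_\nu$, $\nu\in\R$, \emph{attainable} if, for every $\ell$, its distance to $\cW_K$ in $C(K,H^\ell)$ tends to $0$ as $|\nu|\to\infty$. Let $\mathfrak J$ be the set of $v$ in the complexification of $\gb$ such that $ce^{\mathrm i\nu q}v$ is attainable for every $c\in C_c(U)$. It is a closed subspace, stable under complex conjugation. So it is the complexification of a closed real subspace $\jj\subset\gb$.

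We show that $\jj\ne0$. Choose $k$ and $\xi\in L_k$ with $v=N^p\Pi_\lambda\xi\ne0$. By the choice of $p$, we have $Bv=\lambda v$. Apply~\eqref{eq:jump} with
\[
w=PB^j\xi,\quad P\in P_{k+2dj},\qquad h(t)=\nu^{-p}\beta(t)e^{\mathrm i\nu t},\quad\beta\in C_c^\infty((0,\kappa a)).
\]
Up to an error $O(1/|\nu|)$, the element $T_w(h)$ is a fixed nonzero multiple of $\beta(q)q^pPe^{\mathrm i\nu q}v$. So this family is attainable. Given $c\in C_c(U)$, choose $\beta$ with $\beta(q)=1$ on the support of $c$. By Lemma~\ref{lem:dense}, $c/q^p$ is a uniform limit of sums of such $P$. Hence $ce^{\mathrm i\nu q}v$ is attainable, and $v\in\mathfrak J$.

Next, $\mathfrak J$ is invariant under every $\Psi_i(\tau)$. Let $v\in\mathfrak J$ and $c\in C_c(U)$. Take a fine partition of unity $\{\theta_k\}$ on $K$, and numbers $t_k$ such that $t_k\rho_1$ is close to $\tau$ on the support of $\theta_k$. By~\eqref{eq:inv}, the family
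\[
\sum_k\Psi_i(t_k\rho_1)\big(\theta_kce^{\mathrm i\nu q}v\big)
\]
is attainable. As the partition is refined, it converges to $ce^{\mathrm i\nu q}\Psi_i(\tau)v$ in each norm, uniformly in $\nu$. So $\Psi_i(\tau)v\in\mathfrak J$. Differentiating in $\tau$ shows that $\jj$ is an ideal of $\gb$.

\emph{Step 4: removal of the oscillation.} Let $v,v'\in\jj$ and $c\in C_c(U)$. Choose $c'\in C_c(U)$ equal to $1$ on the support of $c$. Then
\[
c\,[v,v']=[ce^{\mathrm i\nu q}v,\ c'e^{-\mathrm i\nu q}v'].
\]
The two families on the right are attainable and bounded in every norm, and $\cW_K$ is a closed Lie algebra. Hence $c[v,v']\in\cW_K$. It remains to show that $\ii=[\jj,\jj]$ is transitive. If $\g$ is finite dimensional and simple, then $\ii=\jj=\g$, and we are done.

Otherwise $M$ is compact and $F$ is primitive. Both $\jj$ and $\ii$ are $G$-invariant Lie algebras, and $G$ acts transitively. Their values therefore form $G$-invariant involutive subbundles. So $\jj$ is transitive, and $\ii$ is transitive or zero.

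Suppose that $\ii=0$. Then every element of $\jj$ is invariant under the flows of $\jj$, which act transitively. So a nonzero element of $\jj$ vanishes nowhere, and a basis $v_1,\dots,v_n$ of $\jj$ is a global frame. Write $f_i=\sum_kh_kv_k$. Since $[v_j,f_i]\in\jj$, each function $v_jh_k$ is constant. It vanishes at a maximum point of $h_k$, so it is zero. Thus each $h_k$ is constant and $f_i\in\jj$. Then $\g$ is abelian, contrary to the derived rank condition.
\end{proof}

\section{Existence of Controllable and Observable Ensembles}\label{sec:exist}

On a compact manifold, a distinguished set spans a finite-dimensional transitive Lie algebra of complete vector fields. The manifold is then a homogeneous space. This excludes, for example, the closed orientable surfaces of genus at least two~\cite{mostow}. Theorem~\ref{thm:main} removes the restriction.

\begin{theorem}\label{thm:exist}
Every compact connected analytic manifold $M$ of positive dimension carries two analytic vector fields $f_1,f_2$ and one analytic function $\phi:M\to\R$ with the following property. For all $\Sigma$, $\rho$, $f_0$ and $\mu$ as in Section~\ref{ssec:model}, system~\eqref{eq:sys} is approximately ensemble path-controllable, and its outputs determine both the initial profile and $\mu$.
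\end{theorem}

\begin{proof}
Fix $x_0\in M$ and coordinates centered there. Let $Y_1,\dots,Y_k$ list the fields $\partial_a$ and $x_b\partial_a$, for $1\le a\le n$ and $2\le b\le n$. Consider the following condition on a pair $(f_1,f_2)$:
\begin{quote}
$(*)$ The $1$-jets at $x_0$ of the fields $(\ad f_1)^jf_2$, $0\le j\le3k$, span the space of all $1$-jets of vector fields.
\end{quote}
This is a Zariski open condition on a finite jet of the pair. It holds for $f_1=\partial_1$ and $f_2=\sum_{j=1}^kx_1^{3j}Y_j/(3j)!$. Indeed, $(\ad f_1)^{3j}f_2$ and $(\ad f_1)^{3j-1}f_2$ then have the same $1$-jets as $Y_j$ and $x_1Y_j$. So $(*)$ holds on an open dense subset of $\X(M)^2$.

By Lobry's theorem~\cite{lobry}, the bracket generating pairs also contain an open dense set. Embed $M$ analytically in a Euclidean space~\cite{morrey}. Polynomial approximation followed by orthogonal projection shows that analytic fields are dense in $\X(M)$. Hence some analytic pair is bracket generating and satisfies $(*)$.

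If $\xi$ vanishes at $x_0$ and has linear part $A$ there, then $[\xi,v](x_0)=-Av(x_0)$. By $(*)$, every matrix $A$ arises from some $\xi\in\g$. Taking $A=I$ gives $\g^2(x_0)=T_{x_0}M$. So no one-form as in Lemma~\ref{lem:drc} exists, and the derived rank condition holds everywhere.

The sections of a $G$-invariant subbundle are stable under brackets with $\g$. Its fiber at $x_0$ is therefore invariant under every $A$, so it is $0$ or $T_{x_0}M$. Thus $F$ is primitive, and $(F,\rho)$ is nonresonant for every $\rho$.

Finally, let $\phi(x)=|x-x_0|^2$ in the ambient Euclidean space. It takes the value $0$ once, so $N_\phi=1$ by~\eqref{eq:N}. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusions}

For nonresonant ensembles of the form~\eqref{eq:sys}, approximate path-controllability with arbitrary drift is equivalent to transitivity of the derived algebra of the control vector fields. When this holds on a compact manifold, the integrated output of a nonconstant observation determines the population measure and every individual output. Both results come from one localization property, and together they give controllable and observable ensembles on all compact connected analytic manifolds.

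Two questions are not settled here. The first is whether case (a) extends to infinite-dimensional Lie algebras on noncompact manifolds, where the resolvent argument is not available. The second is to characterize controllability for the pairs outside Definition~\ref{def:nonres}. Example~\ref{ex:res} shows that the derived rank condition alone does not do so.

\end{document}
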